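# Long-term Memory for Non-stationary Contextual Bandits: Parameter-free, at a Quadratic Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a parameter-free contextual bandit algorithm can gain when data distributions recur. Consider $T$ rounds, $K$ actions, a policy class $\Pi$, and an environment whose $S$ stationary segments use only $n$ distinct distributions. We give an algorithm that knows neither $S$ nor $n$ and has dynamic regret
$$\widetilde O\Big(\sqrt{KT\big(S+\min\{S,n^2\}\ln|\Pi|\big)}\Big).$$
This improves the $\widetilde O(\sqrt{KTS\ln|\Pi|})$ bound of Chen et al. (2019) for large classes whenever $n\ll\sqrt S$. The guarantee extends to oblivious adversaries, with high probability and against all policy sequences at once.

A learner who knows $n$ can replace $\min\{S,n^2\}$ by $n$. We prove that a learner who is optimal on stationary data cannot. For $n\ge K$, and for all $n\ge2$ when $K$ is constant, our bounds give the whole trade-off between stationary and dynamic regret up to logarithmic factors.

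## 1 Introduction

Dynamic regret compares a learner with the best policy of each round. For contextual bandits with $S$ stationary segments, Chen et al. (2019) obtain the optimal rate $\widetilde O(\sqrt{KTSd})$ without knowing $S$, where $d\approx\ln|\Pi|$. This rate charges the full complexity $d$ at every switch.

The charge looks wasteful when the environment keeps returning to a few situations, such as weekdays and weekends. If only $n$ distributions occur, one would like to pay for $d$ only $n$ times. Such a guarantee is called *long-term memory* (Bousquet and Warmuth, 2002). With full information, regret $\widetilde O(\sqrt{T(S+nd)})$ is possible with no prior knowledge (Zheng et al., 2019). With bandit feedback, Exp4 over policy sequences gives $\widetilde O(\sqrt{KT(S+nd)})$, but must be tuned to both $S$ and $n$.

Chen et al. (2019) observe that their replay phases resemble the "mixing past posteriors" method behind long-term memory, and wonder whether replay has a similar effect. Their algorithm discards its data at each restart. We ask the quantitative question behind their remark: *how much long-term memory can any parameter-free contextual bandit algorithm have?*

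**Main Result.** *Without knowing $S$ or $n$, the algorithm Ada-Recall has dynamic regret $\widetilde O(\sqrt{KT(S+\min\{S,n^2\}d)})$. For $n\ge K$, and up to the trivial bound $T$, this is optimal among all algorithms with regret $\widetilde O(\sqrt{KTd})$ on stationary data.*

More generally, a stationary regret budget $B\ge\sqrt{KTd}$ yields the rate
$$B+\sqrt{KTS}+\min\Big\{\frac{nKTd}{B},\ \sqrt{KTSd}\Big\}\tag{1}$$
for all $S$ and $n$ simultaneously, and this trade-off is optimal in the same sense (Theorems 1 and 3). If $n$ is known, the choice $B=\sqrt{KTnd}$ recovers the tuned bound. So adapting to $S$ is free, while adapting to $n$ is not. The gain can still be large. With $K,n=O(1)$ and $S=d=\sqrt T$, the earlier parameter-free bound is linear in $T$ and ours is $\widetilde O(T^{3/4})$.

There are two limitations. Ada-Recall runs in time linear in $|\Pi|$, like Exp4, so it is not oracle-efficient. Also, when $n<K$, our lower bound has $\sqrt{nTS}$ in place of the term $\sqrt{KTS}$.

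The outer structure of our algorithm comes from Zhang (2026), who treats multi-armed bandits. A cautious main learner is challenged on intervals of all lengths by learners with random learning rates. Two further elements are needed.

1. **The challengers share a memory.** Each starts from the largest weights that earlier challengers ended with. A challenger that meets a good policy at a high enough learning rate either profits from it or raises its weight in memory. The total possible rise in log-weight is $\ln|\Pi|$ per policy. An importance-weighted count of these two outcomes separates the cost of $S$ from the cost of $d$.

2. **Short visits cannot be linked.** Detecting a policy with advantage $\varepsilon$ takes about $Kd/\varepsilon^2$ exploratory rounds, which cost $Kd/\varepsilon$ if there is no such policy. We show that when each visit to a distribution is shorter than this, the learner cannot concentrate its exploration on one distribution. It must pay for all $n$, so advantages below about $nKd/B$ go unnoticed.

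Sections 2 and 3 cover related work and notation. Section 4 gives the algorithm, Section 5 its analysis, and Section 6 the lower bound.

## 2 Related Work

**Adapting to non-stationarity.** Optimal parameter-free dynamic regret was obtained by Auer et al. (2019) for multi-armed bandits and by Chen et al. (2019) for contextual bandits. Wei and Luo (2021) give a general reduction. Zhang (2026) obtains expected switching regret $\widetilde O(\sqrt{KTS})$ for multi-armed bandits against an oblivious adversary, with $S$ unknown. This is impossible against an adaptive adversary (Marinov and Zimmert, 2021; Qian and Wei, 2026). None of these upper bounds benefits from recurrence.

We take the following from Zhang (2026): dyadic challengers with learning rates of the form $\eta/U$, a prior favoring the main learner, the random separation of rounds, and doubling $\eta$ when the challengers have earned enough credit. Paying for exploration with such gains also appears in Qian and Wei (2026).

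**Long-term memory.** Mixing past posteriors is due to Bousquet and Warmuth (2002). The version with a running maximum, which we use, appears in Cesa-Bianchi et al. (2012). Zheng et al. (2019) give parameter-free full-information algorithms and also study sparse multi-armed bandits. Recurrence in parametric models is studied by Di Benedetto et al. (2020) and Gafni et al. (2026). Assos et al. (2026) give computational barriers in online convex optimization.

**Model selection.** Marinov and Zimmert (2021) prove a trade-off for nested policy classes. Our hard distributions adapt their safe action and hidden policy. Their sharp stochastic lower bound is for learners that choose a policy before seeing the context, and has no factor of $K$. Our argument covers all learners, keeps this factor, and hides $n$ interleaved policies. It is a sequential form of the truncated second-moment method from sparse detection (e.g., Ingster et al., 2010).

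## 3 Preliminaries

Let $K,T\ge2$, and let $\Pi$ be a finite set of policies $\pi:\mathcal X\to[K]$. Before play, the environment fixes a table of contexts $x_t\in\mathcal X$ and rewards $r_t\in[0,1]^K$ for $t\in[T]$. The table may be random, but is independent of the learner's randomness. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$. Its regret against a policy sequence is
$$\mathrm{Reg}(\pi_{1:T})=\sum_{t=1}^T\big(r_t(\pi_t(x_t))-r_t(a_t)\big).$$
A *segment* of $\pi_{1:T}$ is a maximal interval on which it is constant. We write $S$ for the number of segments. For a *pool* $P\subseteq\Pi$, we write $S_P$ for the number of segments whose policy lies outside $P$.

In the *stochastic setting* of Chen et al. (2019), the pairs $(x_t,r_t)\sim\mathcal D_t$ are independent. Let $\pi_t^*$ maximize the expected reward under $\mathcal D_t$, with a fixed rule for ties. The *dynamic regret* is $\mathrm{Reg}(\pi^*_{1:T})$, and the variation is $\Delta=\sum_{t\ge2}\|\mathcal D_t-\mathcal D_{t-1}\|_1$. If $\mathcal D_{1:T}$ has at most $S$ segments and $n$ distinct values, so does $\pi^*_{1:T}$. For a given algorithm, $\mathfrak R(S,n)$ is the supremum of its expected dynamic regret over such environments. In particular, $\mathfrak R(1,1)$ is its stationary regret.

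**More notation.** Losses are $\ell_t=1-r_t$. For a vector $z_t\in\mathbb R^K$ attached to round $t$, we abbreviate $z_t(\pi(x_t))$ to $z_t(\pi)$. For weights $W$ on $\Pi$, let $W(a|x)=\sum_{\pi:\pi(x)=a}W(\pi)$. Maxima of weight vectors are coordinatewise. Given $\delta\in(0,1)$, put
$$L=\ln(36T^5/\delta),\qquad d=\ln|\Pi|+L,\qquad H=\lfloor\log_2T\rfloor+1,\qquad \rho=\frac1{12T^2}.$$
Then $L\ge\max\{7,H,\ln(e/\rho)\}$. The notation $\widetilde O$ hides powers of $L$, but never of $\ln|\Pi|$.

## 4 Algorithm

Ada-Recall runs in *epochs*, each with a base learning rate $\eta$. In an epoch that starts at round $\tau$, the *phases* are the dyadic intervals
$$J=[\tau+k2^j,\ \tau+(k+1)2^j-1],\qquad 0\le j<H,\quad k\ge0.$$
Each round lies in exactly $H$ phases, and at most $2T+H\le3T$ phases open by round $T$. A phase keeps weights $W_J$ on $\Pi$. We always write $\Phi_J=1+\|W_J\|_1$ for their current total plus one.

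---

**Algorithm 1: Ada-Recall**

**Input:** $T$, $\Pi$, $\delta$, and a budget $B\ge\sqrt{KTd}$ (by default, equality). Set $\eta=B/(KT)$.

**At the start of each epoch,** discard all phases and set $w,u,v$ to the uniform distribution on $\Pi$.

**In each round $t$:**

1. **Open phases.** For each phase $J$ starting at $t$, draw $U_J$ uniformly from $[0,1]$ and set
$$\eta_J=\frac{\eta}{\max\{U_J,\ |J|/T\}},\qquad W_J=\rho v.$$

2. **Choose an action.** Let $q_t=w(\cdot|x_t)$.
   - With probability $1/2$, this is a *main round*. Set $\gamma_t=\eta$ and $p_t=q_t$.
   - Otherwise, *assign* the round to a uniformly random phase $J\ni t$. Set $\gamma_t=\eta_J$ and $p_t=(q_t+p_t')/2$, where $p'_t=(q_t+W_J(\cdot|x_t))/\Phi_J$.

   Play $a_t\sim p_t$ and set $\hat\ell_t(a)=\ell_t(a)\mathbf 1\{a=a_t\}/(p_t(a)+\gamma_t)$.

3. **Update one learner.**
   - In a main round, compute the distribution $\tilde w(\pi)\propto w(\pi)e^{-\eta\hat\ell_t(\pi)}$. Set $u\leftarrow\max\{u,\tilde w\}$, and then $w\leftarrow(\tilde w+\rho u)/(1+\rho\|u\|_1)$.
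   - In a round assigned to $J$, set $W_J(\pi)\leftarrow W_J(\pi)\exp\big(\eta_J(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(\pi))\big)$.

4. **Remember and test.** For each phase $J$ ending at $t$, set $v\leftarrow\max\{v,W_J/\Phi_J\}$. Let $G(t)$ be the sum of $G_J=(\ln\Phi_J)/\eta_J$ over all phases opened in this epoch. If $G(t)\ge216LK\eta T$, double $\eta$ and start a new epoch at round $t+1$.

---

The main learner $w$ is Exp4 with implicit exploration (Kocák et al., 2014; Neu, 2015) and its own memory $u$. It never uses the observations of a phase. Within an epoch its trajectory therefore does not depend on the rates $\eta_J$.

A phase runs exponential weights over $\Pi$ and one extra expert, of weight $1$, that follows the main learner. Its *credit* $G_J\ge0$ estimates its gain over that expert. Most phases have a small rate and barely move. The occasional phase with a large rate plays the role of a replay phase: it tries out the policies that earlier phases left in the shared memory $v$. The cap $\eta_J\le\eta T/|J|$ makes the total cost of exploration concentrate.

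**Running time.** Each round updates one learner, and each epoch opens $O(1)$ phases per round on average after its first round. A round takes $O((|\Pi|+K)\log T)$ time in the worst case.

## 5 Main Theorems and Proof Outline

**Theorem 1 (Upper bound).** *With probability at least $1-\delta$, Ada-Recall satisfies, for all policy sequences $\pi_{1:T}$ and all pools $P\subseteq\Pi$,*
$$\mathrm{Reg}(\pi_{1:T})=O\left(L^3\Big(B+\frac{|P|KTd}{B}+\sqrt{KT(LS+dS_P)}\Big)\right).$$

Each policy can thus be paid for once, by putting it in the pool, or at each of its visits. Taking $P$ to be empty, or to be the set of all policies used, gives (1).

**Corollary 2.** *In the stochastic setting, let $\pi^*_{1:T}$ have at most $S$ segments and $n$ distinct values. With the default budget and probability at least $1-2\delta$, the dynamic regret is $\widetilde O$ of the smallest of*
$$\sqrt{KT(S+\min\{S,n^2\}d)},\qquad \sqrt{KTd}+(Kd\Delta)^{1/3}T^{2/3},\qquad n\sqrt{KTd}+(K\Delta)^{1/3}T^{2/3}.$$

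**Theorem 3 (Lower bound).** *There is a universal $c>0$ such that the following holds. For all $K\ge2$, $T\ge128$ and $N\ge T^{48}$, there is a class of $N+1$ policies on which every algorithm satisfies, for all $2\le n\le S\le T$,*
$$\mathfrak R(S,n)\ge c\min\left\{T,\ \ \mathfrak R(1,1)+\sqrt{\min\{n,K\}TS}+\min\Big\{\frac{nKT\ln N}{\mathfrak R(1,1)},\sqrt{\frac{KTS\ln N}{\ln(8n)}}\Big\}\right\}.$$

The condition on $N$ only excludes classes for which $\ln|\Pi|$ is already a logarithmic factor.

Theorem 3 shows that no algorithm attains $\sqrt{KT(S+nd)}$ for all $S$ and $n$, even up to a subpolynomial factor. Take $K=2$, $n\approx\ln N\approx T^{1/3}$ and $S=n^2$. The target rates for $\mathfrak R(1,1)$ and $\mathfrak R(S,n)$ are then $T^{2/3}$ and $T^{5/6}$. If $\mathfrak R(1,1)\le\alpha T^{2/3}$ with $\alpha\ge1$, then $\mathfrak R(S,n)=\widetilde\Omega(T/\alpha)$. One target is therefore missed by a factor $\widetilde\Omega(T^{1/12})$.

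**Proof roadmap.** Section 5.1 shows that, until the test fires, the main learner has small regret even if $\eta$ is too small. Section 5.2 shows that credit lowers the algorithm's regret, which pays for rates that are too large. Section 5.3 sums over epochs.

Throughout this section, fix the table, a sequence $\pi_{1:T}$ and a pool $P$. Define
$$n=|P|,\qquad C=LS+dS_P,\qquad \eta_1=\frac B{KT},\qquad \eta_*=\max\Big\{\eta_1,\sqrt{\frac C{KT}}\Big\}.$$
In Sections 5.1 and 5.2 we also fix an epoch, with start $\tau$ and rate $\eta$, and condition on the history before it. We analyze the run that continues to round $T$ with the restart disabled. It agrees with the real run until the epoch ends.

Put $\Gamma=LK\eta T$. Since $\eta\ge\sqrt{d/(KT)}$,
$$Ld/\eta\le\Gamma\qquad\text{and}\qquad3\sqrt{2TL}\le\Gamma.\tag{2}$$
For $s\in[\tau,T]$, the regrets of the algorithm and of the main learner are
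$$R(s)=\sum_{t=\tau}^s\big(\ell_t(a_t)-\ell_t(\pi_t)\big),\qquad \bar R(s)=\sum_{t=\tau}^s\big(\langle q_t,\ell_t\rangle-\ell_t(\pi_t)\big).$$
Let $\beta_t=\gamma_t\hat\ell_t(a_t)\in[0,1]$, so that
$$\ell_t(a_t)=\langle p_t,\hat\ell_t\rangle+\beta_t.\tag{3}$$
We write EVENT for the concentration inequalities (a)–(f) of Lemma 11 in Appendix B.

### 5.1 A main lemma

Let $\mathcal T_J$ be the set of rounds assigned to phase $J$. Suppose that $J\subseteq[\tau,T]$ and that the sequence equals a single policy $\pi_J$ on $J$. Define the *advantage* of this policy and its estimate by
$$A_J=\sum_{t\in\mathcal T_J}\big(\langle q_t,\ell_t\rangle-\ell_t(\pi_J)\big),\qquad \hat A_J=\sum_{t\in\mathcal T_J}\big(\langle q_t,\hat\ell_t\rangle-\hat\ell_t(\pi_J)\big).$$
Let $v_J^-$ be the shared memory when $J$ opens, and $v_J^+$ the memory after its last round. Set
$$(c_J,\lambda_J)=\begin{cases}\big(3L,\ \ln(v_J^+(\pi_J)/v_J^-(\pi_J))\big)&\text{if }\pi_J\in P,\\ (3d,\ 0)&\text{otherwise.}\end{cases}$$
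For a finished phase, $G_J$ denotes its final credit.

**Lemma 4.** *On EVENT, every such phase satisfies*
$$A_J\le G_J+3K\eta_J|\mathcal T_J|+\frac{c_J+\lambda_J}{\eta_J}.$$
*Moreover $\lambda_J\ge0$, and $\sum_J\lambda_J\le nd$ over any disjoint family of such phases.*

*Proof.* Steps 1, 3 and 4 give
$$v_J^+(\pi_J)\ge\rho\, v_J^-(\pi_J)\,e^{\eta_J\hat A_J}/\Phi_J.$$
Taking logarithms,
$$\hat A_J\le G_J+\frac{L+\ln(v_J^+(\pi_J)/v_J^-(\pi_J))}{\eta_J}.$$
By (b), $A_J\le\hat A_J+3K\eta_J|\mathcal T_J|+2L/\eta_J$.

Each coordinate of $v$ is nondecreasing and stays in $[1/|\Pi|,1]$. Its logarithmic increments over disjoint phases therefore sum to at most $\ln|\Pi|$. This proves the first claim in both cases, and summing over $\pi\in P$ proves the second. ∎

For each $s\in[\tau,T]$, fix a *cover* $\mathcal C_s$ of $[\tau,s]$ as follows. Intersect each segment with $[\tau,s]$, and partition the result into phases, at most two of each length. The cover does not depend on the randomness of the epoch, and
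$$\sum_{J\in\mathcal C_s}c_J\le6HC.\tag{4}$$
Call $J\in\mathcal C_s$ *large* if $A_J>2c_J/\min\{\eta_*,\eta T/|J|\}$. For a large phase define
$$y_J=\max\Big\{\eta,\frac{2c_J}{A_J}\Big\},\qquad X_J=\frac{y_J}\eta\,A_J\,\mathbf 1\{\eta_J\ge y_J\}.$$
Here $y_J$ is the rate that the phase needs in order to notice its advantage. It draws such a rate with probability $\eta/y_J$, so $X_J$ is an importance-weighted estimate of $A_J$.

**Lemma 5 (Main Lemma).** *On EVENT, if $\eta\le\eta_*$ and $G(s)<216\Gamma$, then*
$$\bar R(s)\le2H\Big(\frac{12HC}{\eta_*}+\frac{4nd}\eta+914LK\eta_*T\Big).$$

The switching cost $C$ is divided by the ideal rate $\eta_*$, which the algorithm does not know. Only the cost $nd$ of learning the pool is divided by the actual rate $\eta$.

*Proof.* By (4) and (2), the phases of $\mathcal C_s$ that are not large have total advantage at most
$$\sum_{J\in\mathcal C_s}2c_J\Big(\frac1{\eta_*}+\frac{|J|}{\eta T}\Big)\le\frac{12HC}{\eta_*}+\frac{6d}\eta\le\frac{12HC}{\eta_*}+\Gamma.$$

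Now let $J$ be large, with $\eta_J\ge y_J$. Then $c_J/\eta_J\le A_J/2$, so Lemma 4 gives
$$\frac{A_J}2\le G_J+3K\eta_J|\mathcal T_J|+\frac{\lambda_J}{y_J}.$$
Multiply by $2y_J/\eta$. The factor $y_J$ cancels in the memory term, and elsewhere we use $y_J\le\eta_*$. This gives
$$X_J\le\frac{2\eta_*}\eta\big(G_J+3K\eta_J|\mathcal T_J|\big)+\frac{2\lambda_J}\eta.$$
The right side is nonnegative, so the inequality also holds when $\eta_J<y_J$.

All credits are nonnegative and the phases of $\mathcal C_s$ have finished by round $s$. Hence their credits sum to at most $G(s)<216\Gamma$. By (a), $\sum_J3K\eta_J|\mathcal T_J|\le9\Gamma$. Together with Lemma 4, these bounds give
$$\sum_{J\text{ large}}X_J\le450LK\eta_*T+\frac{2nd}\eta.$$
Finally, (c) and (d) state that
$$\bar R(s)\le2H\Big(\sum_{J\in\mathcal C_s}A_J+\Gamma\Big),\qquad\sum_{J\text{ large}}A_J\le2\sum_{J\text{ large}}X_J+12\Gamma.$$
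Combine these inequalities and use $\Gamma\le LK\eta_*T$. ∎

### 5.2 Regret for an epoch

**Lemma 6.** *On EVENT, $R(s)\le\bar R(s)-G(s)/2+12\Gamma$ for all $s$.*

*Proof.* Write $Y_t=\langle q_t,\hat\ell_t\rangle$. In a main round, (3) reads $\ell_t(a_t)=Y_t+\beta_t$.

In a round assigned to $J$, consider the distribution with mass $W_J(\pi)/\Phi_J$ on the loss $\hat\ell_t(\pi)$ and mass $1/\Phi_J$ on the loss $Y_t$. These losses lie in $[0,\hat\ell_t(a_t)]$. Their mean is $\langle p'_t,\hat\ell_t\rangle$, which is at most $2$ because $p_t'\le2p_t$. By Lemma 9, their mix loss $\mu_t$ at rate $\eta_J$ satisfies $\mu_t\ge\langle p'_t,\hat\ell_t\rangle-\beta_t$.

Step 3 multiplies $\Phi_J$ by $e^{\eta_J(Y_t-\mu_t)}$, so it changes the credit by $g_t=Y_t-\mu_t$. By (3),
$$\ell_t(a_t)=\tfrac12Y_t+\tfrac12\langle p_t',\hat\ell_t\rangle+\beta_t\le Y_t-\tfrac12g_t+\tfrac32\beta_t.$$

Each finished phase adds at most $1$ to $\|v\|_1$, so $\|v\|_1\le4T$. The initial credits of all phases thus total at most $3T\cdot4T\rho/\eta=1/\eta\le\Gamma$. It follows that the increments $g_t$ up to round $s$ sum to at least $G(s)-\Gamma$. Now sum over rounds, using $\sum_t\beta_t\le7\Gamma$ from (a) and $\sum_t(Y_t-\langle q_t,\ell_t\rangle)\le\Gamma$ from (e). ∎

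The next lemma is the usual argument for mixing past posteriors.

**Lemma 7.** *On EVENT, $\bar R(s)\le2(C+nd)/\eta+24\Gamma$ for all $s$.*

*Proof.* In a main round, let $\mu_t$ be the mix loss of $\hat\ell_t(\pi)$ under $\pi\sim w$ at rate $\eta$. Then $\tilde w(\pi)=w(\pi)e^{\eta(\mu_t-\hat\ell_t(\pi))}$. Lemma 9 and (3) give $\ell_t(a_t)\le\mu_t+\frac32\beta_t$.

Since $\|u\|_1\le T+1$, each normalizer $1+\rho\|u\|_1$ is at most $1+1/T$. In particular, $w\ge\rho u/(1+1/T)$ before every round.

Consider the part $I$ of a segment that lies in $[\tau,s]$. Let $\pi$ be its policy, and let $u^-,u^+$ be the values of $u$ before and after $I$. Unrolling the updates up to the last $\tilde w$ computed in $I$ gives
$$u^+(\pi)\ge\rho\,u^-(\pi)\,(1+1/T)^{-T}\exp\Big(\eta\sum_{\text{main }t\in I}(\mu_t-\hat\ell_t(\pi))\Big).$$
This also holds if $I$ has no main round. The sum in the exponent is therefore at most $\big(L+\ln(u^+(\pi)/u^-(\pi))\big)/\eta$.

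The logarithms total at most $\ln|\Pi|$ for each policy in $P$, and each remaining segment contributes at most $\ln|\Pi|$. Using (a),
$$\sum_{\text{main }t\le s}\big(\ell_t(a_t)-\hat\ell_t(\pi_t)\big)\le\frac{C+nd}\eta+\frac{21}2\Gamma.$$
By (f), $\bar R(s)$ is at most twice the left side plus $3\Gamma$. ∎

### 5.3 Combining regret over epochs

*Proof of Theorem 1.* There are at most $T$ epochs. By Lemma 11, EVENT holds in all of them with probability at least $1-12T^2e^{-L}$. Epoch $i$ has rate $\eta_i=2^{i-1}\eta_1$. Put $\Gamma_i=LK\eta_iT$.

**Epochs with $\eta_i\le\eta_*$.** Since $C\le2dT$, we have $\eta_*/\eta_1\le\sqrt{2T}$. So there are $O(L)$ such epochs. In each, the last round costs at most $1$. If there is a preceding round, the test did not fire there, so Lemmas 5 and 6 apply to it. The total regret of these epochs is
$$O\Big(L^3\Big(\frac C{\eta_*}+K\eta_*T\Big)+\frac{Lnd}{\eta_1}\Big).$$

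**Epochs with $\eta_i>\eta_*$.** Let $s$ be the last round of such an epoch. By Lemmas 6 and 7, its regret is at most
$$\frac{2(C+nd)}{\eta_i}+\Big(36\Gamma_i-\frac{G(s)}2\Big).$$
The first terms sum to at most $4(C+nd)/\eta_*$.

If the epoch ends in a restart, the term in parentheses is at most $-72\Gamma_i=-36\Gamma_{i+1}$. So only the final epoch can make it positive, and then it is at most $36\Gamma_i$. If $\eta_{i-1}>\eta_*$, the previous epoch cancels this amount. Otherwise $\eta_i\le2\eta_*$, and the amount is at most $72LK\eta_*T$.

Now $C/\eta_*\le\sqrt{KTC}$, $K\eta_*T\le B+\sqrt{KTC}$, and $nd/\eta_1=nKTd/B$. This proves the bound for the fixed sequence and pool.

**All sequences at once.** Removing unused policies from $P$ only improves the bound, so assume $|P|\le T$. There are at most $3T^3$ triples $(S,|P|,S_P)$. For each feasible triple, choose a sequence and pool that realize it with the largest total reward. This choice depends only on the table, and the bound for it implies the bound for every other pair with that triple. The total failure probability is at most $36T^5e^{-L}=\delta$. ∎

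*Proof of Corollary 2.* The first bound is (1) with $B=\sqrt{KTd}$.

For the others, split $[T]$ into $k$ intervals of length at most $2T/k$. On each, use the optimal policy of its first round. In any round, this policy is suboptimal by at most twice the variation within the interval. Its expected total shortfall against $\pi^*_{1:T}$ is thus at most $4\Delta T/k$. By Hoeffding's inequality, the realized shortfall exceeds this by at most $\sqrt{2TL}$, except with probability $e^{-L}$.

Apply Theorem 1 to this sequence. Take $P=\emptyset$ and $k$ of order $1+(\Delta^2T/(Kd))^{1/3}$ for the second bound. Take $P=\{\pi_t^*:t\in[T]\}$ and $k$ of order $1+(\Delta^2T/K)^{1/3}$ for the third. Both choices can be made within $[T]$, since $\Delta\le2T$. ∎

## 6 The Lower Bound

Let $\mathcal X=[K]^N$. The class consists of the constant policy $\pi_0\equiv1$ and the policies $\pi_\theta(x)=x(\theta)$ for $\theta\in[N]$. Call action $1$ *safe* and the other actions *risky*. Fix an algorithm, write $B_0=\mathfrak R(1,1)$, and set
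$$\varepsilon=2^{-15}\min\left\{1,\ \frac{nK\ln N}{B_0},\ \sqrt{\frac{KS\ln N}{T\ln(8n)}}\right\}.$$

**The distributions.** Contexts are uniform on $\mathcal X$, and rewards are independent Bernoulli variables given the context. The safe action always has mean $\frac12+\varepsilon$. Under the *null* distribution $\mathcal D^0$, each risky action has mean $\frac12$. Under $\mathcal D^\theta$, a risky action $a$ has mean
$$\tfrac12+4\varepsilon\varphi_\theta(x,a),\qquad\text{where }\varphi_\theta(x,a)=\mathbf 1\{x(\theta)=a\}-\tfrac1K.$$
Under $\mathcal D^0$, the policy $\pi_0$ is optimal and each risky action costs $\varepsilon$. Under $\mathcal D^\theta$, the policy $\pi_\theta$ picks the best action in every context. The safe action then costs at least $\varepsilon$ whenever $x(\theta)\ne1$.

**The environment.** Split $[T]$ into $S$ intervals of length at most $2T/S$. Give each an independent uniform *label* in $[n]$. Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[N]$, and use $\mathcal D^{\theta_i}$ on the intervals with label $i$. Every realization has at most $S$ segments and $n$ distinct distributions.

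Let $\mathbb P_1$ be the joint law of the labels and the learner's transcript, including its random seed. Let $\mathbb P_0$ be their law when every round uses $\mathcal D^0$. Under $\mathbb P_0$ the labels are independent of the transcript. With $\sigma_t=2r_t(a_t)-1$, the likelihood ratio is
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_{i=1}^n\Lambda_i,\qquad\Lambda_i=\frac1N\sum_{\theta=1}^N\ \prod_{t:\ \text{label }i,\ a_t\ne1}\big(1+8\varepsilon\varphi_\theta(x_t,a_t)\sigma_t\big).$$
Let $M_i$ count the risky rounds with label $i$. Put $M=\sum_iM_i$ and $\kappa=64\varepsilon^2/K$. The next lemma, proved in Appendix C, says that a lightly explored label gives almost no evidence in favor of the null.

**Lemma 8.** *With $\mathbb P_0$-probability at least $7/8$, every $i$ with $\kappa M_i\le\frac1{16}\ln N$ has $\Lambda_i\ge1-\frac1{2n}$.*

*Proof of Theorem 3.* It suffices to bound $\mathfrak R(S,n)$ below by a constant times each of the three summands, truncated at $T$. The bound $\mathfrak R(S,n)\ge B_0$ holds by definition.

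**The memory term.** We show that $\mathfrak R(S,n)\ge\varepsilon T/64$. We may assume $B_0<\varepsilon T/64$.

The expected regret under the null is $\varepsilon\,\mathbb E_0M\le B_0$. So $M\le8B_0/\varepsilon\le T/8$ with $\mathbb P_0$-probability at least $7/8$.

Given the transcript, $M_i$ is a sum of independent variables in $[0,2T/S]$ with total mean $M/n$. By Lemma 10(ii), with probability at least $7/8$,
$$M_i\le\frac{2M}n+\frac{2T}S\ln(8n)\qquad\text{for all }i.$$
When both events hold, the choice of $\varepsilon$ gives
$$\kappa M_i\le\frac{1024\,\varepsilon B_0}{Kn}+\frac{128\,\varepsilon^2T\ln(8n)}{KS}\le\frac{\ln N}{16}.$$
Adding Lemma 8, we get an event of $\mathbb P_0$-probability at least $5/8$ on which $M\le T/8$ and $\prod_i\Lambda_i\ge(1-\frac1{2n})^n\ge\frac12$. Therefore $\mathbb P_1(M\le T/8)\ge5/16$.

In the non-stationary environment, the number of rounds whose best action is risky is binomial with parameters $T$ and $1-1/K$. It is at least $T/4$, except with probability $e^{-T/8}\le1/16$. So with probability at least $1/4$, the learner plays safe in at least $T/8$ of these rounds. No action has a higher conditional mean than that of the optimal policy. The expected dynamic regret is thus at least $\varepsilon T/32$, and some realization of the environment attains this.

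**The switching term.** Let $k=\min\{n,K\}$ and $m=\lfloor T/S\rfloor$. We use the standard bandit lower bound (Auer et al., 2002, Theorem 5.1 and its proof). It provides $k$ Bernoulli instances on $k$ arms, such that any learner has expected regret $\Omega(\min\{m,\sqrt{km}\})$ against the best-mean arm over $m$ rounds of a uniformly chosen instance.

Fix one context with $x(\theta)=\theta$ for $\theta\le k$, and give the other $K-k$ actions reward zero. Draw a fresh instance on each of $S$ intervals of length at least $m$. This uses at most $n$ distributions and forces regret $\Omega(\min\{T,\sqrt{kTS}\})$. ∎

The proof allows the learner to know the context distribution and all possible switching times. The obstacle is that the labels are hidden. If they were shown, one anytime copy of Exp4 per label would have regret $\widetilde O(\sqrt{KTnd})$ without knowing $n$.

## References

- A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.
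- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *JMLR*, 2002.
- N. Cesa-Bianchi, P. Gaillard, G. Lugosi, and G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NeurIPS*, 2012.
- Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*, 2019.
- G. Di Benedetto, V. Bellini, and G. Zappella. A linear bandit for seasonal environments. arXiv:2004.13576, 2020.
- T. Gafni, G. Iyengar, and A. Zeevi. Data reuse in non-stationary learning. arXiv:2610.10340, 2026.
- Y. Ingster, A. Tsybakov, and N. Verzelen. Detection boundary in sparse regression. *Electronic Journal of Statistics*, 2010.
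- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
- K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. *NeurIPS*, 2019.

## Appendix A: Useful Lemmas

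Both lemmas are standard.

**Lemma 9.** *Let $Z\in[0,b]$ be a random variable and let $\gamma>0$. Its mix loss $\mu=-\gamma^{-1}\ln\mathbb Ee^{-\gamma Z}$ satisfies $\mu\ge\mathbb EZ-\frac12\gamma b\,\mathbb EZ$.*

*Proof.* Use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, then $\ln y\le y-1$ and $Z^2\le bZ$. ∎

**Lemma 10.** *Let $Z_1,\dots,Z_m$ be an adapted sequence with conditional means $\bar Z_t$, and let $z>0$. Each of the following holds with probability at least $1-e^{-z}$.*

- *(i) If $|Z_t-\bar Z_t|\le b$, then $\sum_t(Z_t-\bar Z_t)\le b\sqrt{2mz}$.*
- *(ii) If $Z_t\in[0,b]$, then $\sum_tZ_t\le2\sum_t\bar Z_t+bz$.*
- *(iii) If $Z_t\in[0,b]$, then $\sum_t\bar Z_t\le2\sum_tZ_t+2bz$.*
- *(iv) If each $e^{Z_t}$ has conditional mean at most $1$, then $\sum_tZ_t\le z$.*

*Proof.* Part (i) is Azuma's inequality. Part (iv) is Markov's inequality for $e^{\sum_tZ_t}$. Parts (ii) and (iii) follow from (iv), since $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. ∎

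## Appendix B: Concentration Results

We use the notation of Section 5, for one epoch with its restart disabled. All sums over rounds start at $\tau$.

**Lemma 11 (EVENT).** *With probability at least $1-12Te^{-L}$, the following hold for all $s\in[\tau,T]$.*

- *(a) $K\sum_{t\le T}\gamma_t\le3\Gamma$ and $\sum_{t\le T}\beta_t\le7\Gamma$.*
- *(b) $A_J\le\hat A_J+3K\eta_J|\mathcal T_J|+2L/\eta_J$ for every phase $J\subseteq[\tau,T]$ on which $\pi_{1:T}$ is constant.*
- *(c) $\bar R(s)\le2H\big(\sum_{J\in\mathcal C_s}A_J+\Gamma\big)$.*
- *(d) $\sum A_J\le2\sum X_J+12\Gamma$, where both sums are over the large phases of $\mathcal C_s$.*
- *(e) $\sum_{t\le s}\langle q_t,\hat\ell_t-\ell_t\rangle\le\Gamma$.*
- *(f) $\bar R(s)\le2\sum_{\text{main }t\le s}\big(\ell_t(a_t)-\hat\ell_t(\pi_t)\big)+3\Gamma$.*

*Proof.* The run uses three independent families of random variables: the $U_J$, the assignments of rounds, and one uniform seed per round for drawing the action. All can be drawn in advance. We apply Lemma 10 with $z=L$, and simplify using (2).

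**(a)** Given the assignments, the variables $\eta_J|\mathcal T_J|$ are independent and lie in $[0,\eta T]$. Also $\mathbb E\eta_J=\eta(1+\ln(T/|J|))\le\eta L$. Each main round contributes $\eta$ to $\sum_t\gamma_t$. Part (ii) therefore gives $\sum_t\gamma_t\le3L\eta T$.

Given the rates, the assignments and the past, $\beta_t$ has mean at most $K\gamma_t$. A second use of (ii) gives $\sum_t\beta_t\le6\Gamma+L\le7\Gamma$.

**(b)** Condition on the rates and assignments, and let $\mathbb E_t$ also condition on the past. For an action with $p_t(a)>0$, put $y=\gamma_t\ell_t(a)/p_t(a)$. When $a_t=a$, we have $\gamma_t\hat\ell_t(a)\le y/(1+y)\le\ln(1+y)$. As in Neu (2015), it follows that
$$\mathbb E_t\,e^{\gamma_t\hat\ell_t(a)}\le1+\gamma_t\ell_t(a)\le e^{\gamma_t\ell_t(a)}.\tag{5}$$
This is trivial if $p_t(a)=0$. By (iv),
$$\sum_{t\in\mathcal T_J}\big(\hat\ell_t(\pi_J)-\ell_t(\pi_J)\big)\le L/\eta_J.$$

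Next let $Y_t=\langle q_t,\hat\ell_t\rangle$. Since $q_t\le2p_t$, we have $0\le Y_t\le2$ and
$$\langle q_t,\ell_t\rangle-2K\gamma_t\le\mathbb E_tY_t\le\langle q_t,\ell_t\rangle,\qquad\mathbb E_tY_t^2\le2.\tag{6}$$
Hence $\mathbb E_te^{-\gamma_tY_t}\le\exp(-\gamma_t\langle q_t,\ell_t\rangle+3K\gamma_t^2)$. By (iv),
$$\sum_{t\in\mathcal T_J}\big(\langle q_t,\ell_t\rangle-Y_t\big)\le3K\eta_J|\mathcal T_J|+L/\eta_J.$$
Add the two bounds.

**(c)** The vector $q_t$ is determined before round $t$ is assigned. Independently of the past, the round is assigned to the phase of $\mathcal C_s$ that contains it with probability $1/(2H)$. So $\bar R(s)/(2H)-\sum_{J\in\mathcal C_s}A_J$ is a sum of martingale differences bounded by $1$. Apply (i).

**(d)** Condition on the assignments and the action seeds. This determines every $q_t$, because $w$ changes only in main rounds, where the action is drawn from $q_t$ itself. It therefore determines every $A_J$, the set of large phases, and every $y_J$. The variables $U_J$ remain independent and uniform.

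A large phase has $\eta\le y_J\le\eta T/|J|$. Hence $\Pr(\eta_J\ge y_J)=\eta/y_J$ and $\mathbb EX_J=A_J$. If $y_J=\eta$, then $X_J=A_J>0$ surely. Otherwise $X_J\in\{0,2c_J/\eta\}\subseteq[0,6d/\eta]$. Apply (iii) to the phases of the second kind. The error term is $12Ld/\eta\le12\Gamma$.

**(e)** Apply (i) to $Y_t$ and use (6).

**(f)** Before round $t$ is assigned, the variable $2\cdot\mathbf 1\{t\text{ is main}\}(\ell_t(a_t)-\ell_t(\pi_t))$ has conditional mean $\langle q_t,\ell_t\rangle-\ell_t(\pi_t)$. It differs from this mean by at most $3$. By (i),
$$\bar R(s)\le2\sum_{\text{main }t\le s}\big(\ell_t(a_t)-\ell_t(\pi_t)\big)+\Gamma.$$
By (5) and (iv), $\sum_{\text{main }t\le s}(\hat\ell_t(\pi_t)-\ell_t(\pi_t))\le L/\eta\le\Gamma$. These two bounds give (f).

We used Lemma 10 twice for (a), at most $6T$ times for (b), and at most $5T$ times for (c)–(f). The total is at most $12T$. ∎

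## Appendix C: Omitted Details in Section 6

*Proof of Lemma 8.* Work under $\mathbb P_0$, and condition on the labels and the learner's seed. Fix a label $i$, and call a round *counted* if it has label $i$ and a risky action. In a counted round, $\sigma_t$ is a uniform sign given the past and $x_t$.

Let $b=N^{1/8}\ge T^6$. For each $\theta$, let $Z_{\theta,t}$ be the product of the factors $1+8\varepsilon\varphi_\theta\sigma$ over the counted rounds up to $t$, *frozen* once it first exceeds $b$. We write $\sum'_\theta$ for a sum over the indices that are not frozen before round $t$. Define
$$F_t=\frac1N\sum_\theta Z_{\theta,t},\qquad Q_t=\frac1N\sum_\theta Z_{\theta,t}^2.$$
A frozen index has $Z_{\theta,T}\le Z_{\theta,T}^2/b$. Keeping only the terms of $\Lambda_i$ that are never frozen gives
$$\Lambda_i\ge F_T-Q_T/b.\tag{7}$$

For a fixed action $a$, the variables $\varphi_\theta(x_t,a)$ are independent across $\theta$ and independent of the past. They are centered, bounded by $1$, and have second moment at most $1/K$. The learner chooses $a_t$ after seeing $x_t$, so we control all $K$ actions at once.

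**First moment.** The process $F_t$ is a martingale with $F_0=1$. Since $8\varepsilon\le1$,
$$(F_t-F_{t-1})^2\le\sum_{a=1}^K\Big(\frac1N{\sum_\theta}'Z_{\theta,t-1}\varphi_\theta(x_t,a)\Big)^2.$$
The right side has conditional mean at most $b^2/N=b^{-6}$. By Chebyshev's inequality,
$$\mathbb P_0\Big(F_T<1-\frac1{4n}\Big)\le\frac{16n^2T}{b^6}\le\frac1{16n}.$$

**Second moment.** Let
$$V_t(a)=\frac1N{\sum_\theta}'Z_{\theta,t-1}^2\,\varphi_\theta(x_t,a)^2.$$
Given the past, $V_t(a)$ has mean at most $Q_{t-1}/K$ and variance at most $b^4/(NK)$. Let $\zeta_t$ be the largest absolute deviation of any $V_t(a)$ from its conditional mean. Bounding $\zeta_t^2$ by the sum of the squared deviations gives $\mathbb E_0\zeta_t\le\sqrt{b^4/N}=b^{-2}$.

In a counted round, averaging over $\sigma_t$ gives
$$\mathbb E_0[Q_t\mid\text{past},x_t]=Q_{t-1}+64\varepsilon^2V_t(a_t)\le e^\kappa Q_{t-1}+\zeta_t.$$
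In any other round, $Q_t=Q_{t-1}$. Let $M_{i,t}$ be the number of counted rounds up to $t$. The expectation of $Q_te^{-\kappa M_{i,t}}$ thus grows by at most $b^{-2}$ per round, so
$$\mathbb E_0\big[Q_Te^{-\kappa M_i}\big]\le1+Tb^{-2}\le2.$$
By Markov's inequality, $Q_T\le32n\,e^{\kappa M_i}$, except with probability $1/(16n)$.

**Conclusion.** Suppose that both bounds hold and that $\kappa M_i\le\frac1{16}\ln N$. Then $e^{\kappa M_i}\le\sqrt b$. Since $\sqrt b\ge T^3\ge128n^2$,
$$\frac{Q_T}b\le\frac{32n}{\sqrt b}\le\frac1{4n}.$$
By (7), $\Lambda_i\ge1-\frac1{2n}$. The failure probability is at most $1/(8n)$ for each label, and a union bound over the $n$ labels completes the proof. ∎
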